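\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Ex}{\mathrm{Expl}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\val}{\mathrm{val}}

\title{Provably Efficient Safe Self-Play for Zero-Sum Markov Games:\\ Markov Policies Fail, One Private Coin Suffices}
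\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single agent can improve a Markov policy efficiently without ever playing much worse than it did at the start. We prove that this fails in zero-sum Markov games, and we show how to restore it. Call self-play $\tau$-safe if the duality gap of the policies in use never exceeds the initial gap by more than $\tau$. In a deterministic game with two states, two actions and horizon $H$, every $\tau$-safe algorithm whose iterates are Markov policies needs $(1/\tau)^{\Omega(H)}$ episodes to improve the gap by a constant factor. If each player may flip one private coin per episode to choose between two Markov policies, then $\tO(d^3H^6/\tau^2)$ episodes suffice to reach gap $\tau$ in every $d$-dimensional linear Markov game, and the exponent $2$ is optimal. Our algorithm runs in polynomial time and needs no correlated actions, shared randomness or reachability assumption. Run from scratch, it has gap $\tO(\sqrt{d^3H^6/k})$ in every episode $k$, so both players have $\tO(\sqrt K)$ regret after $K$ episodes.
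\end{abstract}

\section{Introduction}

Policy optimization (PO) improves a working policy in small steps, so that the policy can stay in use while it is trained. For one agent this is well understood. In a tabular MDP, Markov policies can explore at the optimal rate while staying close in value to a given baseline in every episode \citep{li2023}. In a competitive environment the requirement matters more, since an opponent can punish any weakness that exploration creates.

\citet{qiu2021} asked whether PO can solve zero-sum Markov games with $\cO(\sqrt K)$ regret and no central controller. They gave a positive answer for factored independent transitions and for single-controller transitions. With general transitions, regret against an arbitrary opponent is intractable \citep{tian2021,liu2022}, so we turn to self-play. The published polynomial-time algorithms with $\sqrt K$ cumulative duality gap draw joint actions from a correlated distribution, and they bound the gap only on average over episodes \citep{xie2020,liu2021}. Algorithms with a guarantee for every iterate converge more slowly, and require a tabular game in which every policy pair reaches every state \citep{cai2023,zhang2026b}. This leads to the following question:
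\begin{center}
\emph{Can two independently acting players improve their policies at the optimal rate,\\ under general transitions, without ever becoming much more exploitable?}
\end{center}

The answer depends on the form of the iterates. For Markov policies, which are the iterates of standard PO and value iteration, it is no. Safe improvement can take exponentially many episodes, even when the game is known up to one bit and the learner has unlimited computation and a correlation device (Theorem~\ref{thm:markov}). The obstruction is not tied to baselines: there are classes of games, learnable from scratch at rate $k^{-1/2}$, on which Markov iterates cannot attain a prescribed rate $k^{-\alpha}$, however small $\alpha$ is (Theorem~\ref{thm:cold}).

The answer becomes yes if a player may remember one private bit during an episode. We give a polynomial-time algorithm whose iterates are mixtures of two policies. It is safe against any opponent, and in self-play it has the optimal last-iterate rate $\tO(k^{-1/2})$ in all linear Markov games, which include all tabular games (Theorem~\ref{thm:main}). In particular, it answers the question of \citet{qiu2021} for self-play, with general transitions and infinite state spaces.

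The main difficulty is to explore without coordination. If the exploring policies have exploitabilities $\rho_1$ and $\rho_2$, a budget $\varepsilon$ lets the players use them only with probabilities $\varepsilon/\rho_1$ and $\varepsilon/\rho_2$. The two policies then meet with probability $\varepsilon^2/(\rho_1\rho_2)$. We show how to find a pair whose expected squared uncertainty is at least $\rho_1\rho_2$, up to a factor $\tO(H^3)$ (Lemma~\ref{lem:pair}). Every episode therefore yields information of order $\varepsilon^2$, which is what the optimal rate requires.

\section{Related Work}

\citet{bai2020} obtain $\sqrt K$ cumulative gap with independent policies by solving general-sum matrix games, a PPAD-hard task, and $K^{2/3}$ in polynomial time. \citet{xie2020} restore efficiency with coarse correlated equilibria and obtain $\tO(\sqrt{d^3H^4K})$ in linear games. Sharper bounds use the same device \citep{liu2021,chen2022}. Our cumulative bound is a factor $H$ above that of \citet{xie2020}, but it needs no correlation and comes from a bound on each episode. Regret relative to the Nash value, a weaker benchmark, is also attainable at rate $\sqrt K$ against arbitrary opponents \citep{liu2026}.

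In matrix games with observed actions, the last-iterate rate $k^{-1/2}$ is due to \citet{hait2026}, and \citet{zhang2026a} obtained the optimal dependence on the number of actions. In Markov games, \citet{cai2023} and \citet{zhang2026b} obtain rates of about $k^{-1/9}$ and $k^{-1/4}$ under a hitting-time assumption. Their players follow a single trajectory and do not see each other's actions, so their feedback is weaker than ours. Uniform last-iterate guarantees for one agent were introduced by \citet{liu2024}.

Our safety requirement adapts conservative exploration \citep{wu2016,li2023} to games. For MDPs, \citet{li2023} show that Markov policies and per-episode randomization between two policies perform equally well. We show that the two are exponentially far apart in games.

Several of our tools are borrowed. The mixture update is that of conservative policy iteration \citep{kakade2002}. Solving a game in which one player is mostly forced to follow a fixed policy is the restricted Nash response of \citet{johanson2007}, in the statewise form of \citet{johanson2009}. Exploring with probability inversely proportional to the cost goes back to \citet{abe1999}. The regression analysis follows \citet{jin2020}, with the rounding device of \citet{xie2020}.

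\section{Background and Preliminaries}

\subsection{Notations and Setups}

An episodic zero-sum Markov game (MG) has a measurable state space $\cS$, finite action sets $\cA$ and $\cB$, a horizon $H$ and a fixed initial state $s_1$. At step $h$ the players choose $a_h$ and $b_h$ simultaneously. Write $x_h=(s_h,a_h,b_h)$. Player 2 pays Player 1 a reward in $[0,1]$ with conditional mean $r_h(x_h)$, and the next state is drawn from $\cP_h(\cdot\mid x_h)$. Both $r$ and $\cP$ are unknown. Both players observe the states, both actions and the rewards. They have no other means of communication, and their randomness is independent.

We write $\cP_hf(x)=\EE[f(s_{h+1})\mid x_h=x]$, and $\val$ denotes the value of a matrix game. A policy in the place of an action denotes an average, as in $Q_h(s,a,\nu)=\sum_b\nu_h(b\mid s)Q_h(s,a,b)$.

\medskip\noindent\textbf{Policies and Iterates.} A general policy may use the history of the episode and private randomness. A \emph{Markov} policy uses only the step and the current state. A \emph{mixture} $(1-p)\mu+p\mu'$ flips a private coin at the start of the episode and follows the selected policy throughout.

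Before episode $k$, an algorithm selects a pair $(\mu^k,\nu^k)$, its \emph{iterate}, which is then played. As with a mixed strategy in a matrix game, an iterate is judged against an opponent who knows it but does not see the random draws made in executing it.

\medskip\noindent\textbf{Duality Gap and Safety.} Let $V^{\mu,\nu}$ be the expected total reward and $V^*$ the value of the game. Define
\[
\Ex(\mu)=V^*-\inf_{\nu'}V^{\mu,\nu'},\qquad
\Ex(\nu)=\sup_{\mu'}V^{\mu',\nu}-V^*,\qquad
\Gap(\mu,\nu)=\Ex(\mu)+\Ex(\nu),
\]
where $\mu'$ and $\nu'$ range over general policies. Exploitability is nonnegative and convex under mixtures, and $\Gap\le H$. Given baseline policies $(\mu^0,\nu^0)$, a pair is \emph{$\tau$-safe} if its gap is at most $\Gap(\mu^0,\nu^0)+\tau$.

\subsection{Linear Transition Model}

We use the model of \citet{xie2020}. There is a known feature map $\phi$ into the unit ball of $\mathbb R^d$ such that
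\[
r_h(x)=\phi(x)^\top\theta_h,\qquad \cP_hf(x)=\phi(x)^\top\!\int f\,d\psi_h ,
\]
where $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\psi_h\|\le\sqrt d\,\|f\|_\infty$. Every tabular game has this form with $d=|\cS||\cA||\cB|$. Running time counts real arithmetic operations and solutions of $|\cA|\times|\cB|$ zero-sum matrix games, each of which is a linear program. Ties are broken by a fixed measurable rule.

\section{MG with One Private Coin}\label{sec:coin}

Both players run the same deterministic computation on the common data, so each knows the other's exploring policy without being told. We describe this computation for episode $k$ and drop the index $k$ where possible. Fix $\delta\in(0,1)$ and set
\begin{gather*}
\iota=\log(4dHk/\delta),\qquad m=\lceil\log_2k\rceil+1,\qquad \eta=\frac1{2mH},\\
T_j=2^{j-m}H,\qquad \kappa_j=2(m-j)+2\quad(0\le j\le m),\qquad \kappa=\kappa_0 .
\end{gather*}
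Note that $T_1\le H/k$, $T_m=H$ and $\kappa\le4m$.

\medskip\noindent\textbf{Policy Evaluation.} Let $\phi_h^t=\phi(x_h^t)$ and $\Lambda_h=I+\sum_{t<k}\phi_h^t(\phi_h^t)^\top$. Given $f:\cS\to[0,H]$, compute $\Lambda_h^{-1}\sum_{t<k}\phi_h^tf(s_{h+1}^t)$ and round each coordinate to the nearest multiple of $1/(dk)$, obtaining a vector $w$. Let $\Fit_h(f)$ be the function $\phi^\top w$ clipped to $[0,H]$. Define $\Fit_h^r(f)$ in the same way, with the observed reward added to $f(s^t_{h+1})$.

Let $\widetilde\Lambda_h$ be $\Lambda_h$ with its entries rounded to the nearest multiples of $1/d$. For a large absolute constant $C_0$, the uncertainty is
\begin{equation}\label{eq:beta}
\beta_h(x)=\min\Big\{H,\ \max\big\{T_1,\ C_0Hdm\sqrt\iota\,\|\phi(x)\|_{\widetilde\Lambda_h^{-1}}\big\}\Big\}.
\end{equation}
We first solve the estimated game without any bonus. Starting from $\widehat V_{H+1}=0$, let
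\begin{equation}\label{eq:nominal}
\widehat Q_h=\min\{H-h+1,\ \Fit^r_h(\widehat V_{h+1})\},\qquad
\widehat V_h(s)=\val\,\widehat Q_h(s,\cdot,\cdot),\qquad Z_h=\widehat Q_h-\widehat V_h .
\end{equation}
Every matrix $Z_h(s,\cdot,\cdot)$ has value zero. A Markov policy $\nu$ has \emph{risk at most $\sigma$} if $Z_h(s,a,\nu)\le\sigma$ for all $h,s,a$. A Markov policy $\mu$ has risk at most $\sigma$ if $Z_h(s,\mu,b)\ge-\sigma$ for all $h,s,b$. The saddle points in \eqref{eq:nominal} form policies $\widehat\mu$ and $\widehat\nu$ of risk $0$.

\medskip\noindent\textbf{Policy Improvement.} A policy of low risk can still be very exploitable, because the opponent may steer the game to places where $\beta$ is large. Algorithm~\ref{alg:shield} defends against this one scale of uncertainty at a time, from small to large. Pass $j$ pays the opponent for uncertainty up to $T_j$ and lets the defender move an $\eta$ fraction of its probability.

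If the opponent's value still rises in pass $j$, then its strategy $\mu^{(j)}$ must reach uncertainty of order $T_j$. That strategy cannot be very risky, or the defender would have used its free fraction to punish it. The run for Player 1 is symmetric, with the roles exchanged and $Z$ replaced by $-Z$.

\begin{algorithm}[ht]
\caption{\textsc{Shield}$(\nu,\sigma)$, for a Markov policy $\nu$ of risk at most $\sigma$}\label{alg:shield}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\nu^{(0)}=\nu$, $U^0_h=\min\{H,(H-h+1)\sigma\}$, $Y^0_h=U^0_{h+1}$, and $U^j_{H+1}=0$ for all $j$.
\For{pass $j=1,\dots,m$}
\For{step $h=H,\dots,1$}
\State $Y^j_h=\min\{\Fit_h(U^j_{h+1}),\ Y^{j-1}_h+(H-h)\kappa T_j\}$.
\State $Q^j_h=Z_h+\kappa_j\beta_h\one\{\beta_h\le T_j\}+Y^j_h$.
\State Let $(\mu^{(j)}_h(s),\lambda_h(s))$ be a saddle point of the matrix
\[
(a,b)\mapsto(1-\eta)\,Q^j_h(s,a,\nu^{(j-1)})+\eta\,Q^j_h(s,a,b).
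\]
\State $\nu^{(j)}_h=(1-\eta)\nu^{(j-1)}_h+\eta\lambda_h$, and $U^j_h(s)=\min\{H,\ \max_aQ^j_h(s,a,\nu^{(j)})\}$.
\EndFor
\EndFor
\State \textbf{Return} the \emph{shielded policy} $\nu^{(m)}$, the \emph{certificate} $e=U^m_1(s_1)$, the \emph{responses} $\mu^{(j)}$, and the \emph{increments} $\Delta_j=U^j_1(s_1)-U^{j-1}_1(s_1)$.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Algorithm for Either Player.} A response may itself be exploitable through larger uncertainty. Algorithm~\ref{alg:main} therefore shields the response in turn, and alternates between the players until a shielding succeeds. Each player then mixes its exploring policy into an \emph{anchor}, which is the baseline or the best certified policy so far. All functions are stored through their regression weights and evaluated only where needed.

\begin{algorithm}[ht]
\caption{Safe Self-Play with One Private Coin}\label{alg:main}
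\begin{algorithmic}[1]
\State \textbf{Initialize:} anchors $(\bar\mu,\bar\nu)=(\mu^0,\nu^0)$ and $\varepsilon_0=\tau/6$.
\For{episode $k=1,2,\dots$}
\State Run \textsc{Shield}$(\widehat\mu,0)$ and \textsc{Shield}$(\widehat\nu,0)$. Let $c$ be the larger certificate.
\State Set $\varepsilon_k=\min\{\varepsilon_{k-1},c\}$. If $c<\varepsilon_{k-1}$, make the two shielded policies the anchors.
\State Let run $0$ be the run with certificate $e_0=c$. Set $\sigma_0=0$.
\For{$i=0,1,\dots$}
\State Among all $j$ with $\kappa T_j\ge\sigma_i$, let $j_i$ maximize the increment $\Delta_j$ of run $i$.
\State Set $\sigma_{i+1}=6m\kappa H^2T_{j_i}$.
\State Let run $i+1$ be \textsc{Shield}(response $j_i$ of run $i$, $\sigma_{i+1}$), with certificate $e_{i+1}$.
\State If $e_{i+1}\le6H\sigma_{i+1}$, exit this loop.
\EndFor
\State Give the shielded policies of runs $i$ and $i+1$ the \emph{prices} $e_i$ and $6H\sigma_{i+1}$, respectively.
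\State Call them $\mu^+$ and $\nu^+$ according to their owners, and call their prices $\rho_1$ and $\rho_2$.
\State Play $\mu^k=(1-\frac{\varepsilon_k}{\rho_1})\bar\mu+\frac{\varepsilon_k}{\rho_1}\mu^+$ as Player 1, or $\nu^k=(1-\frac{\varepsilon_k}{\rho_2})\bar\nu+\frac{\varepsilon_k}{\rho_2}\nu^+$ as Player 2.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every linear MG, all baselines and every $\tau\in(0,H]$. Let
\[
\Gamma_k=C\log^4(4dHk/\delta)\sqrt{d^3H^6/k}.
\]
\begin{enumerate}
\item[(i)] Suppose one player runs Algorithm~\ref{alg:main} and the other acts arbitrarily. With probability at least $1-\delta$, in every episode the exploitability of that player's iterate exceeds that of its baseline by at most $\tau$.
\item[(ii)] Suppose both players run Algorithm~\ref{alg:main}. With probability at least $1-\delta$, every iterate is $\tau$-safe, and $\Gap(\mu^k,\nu^k)\le\Gamma_k$ for all $k$ with $\Gamma_k<\tau$.
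\end{enumerate}
Episode $k$ takes time polynomial in $d,H,|\cA|,|\cB|$ and $k$.
\end{theorem}

Thus any gap $\epsilon\le\tau$ is reached safely within $\tO(d^3H^6/\epsilon^2)$ episodes and kept from then on. The players do not need to know the gap of the baseline. Taking $\tau=H$ gives learning from scratch.

\begin{corollary}\label{cor:regret}
Let both players run Algorithm~\ref{alg:main} with $\tau=H$ and uniform baselines. Let $(\tilde\mu^k,\tilde\nu^k)$ be the Markov policies selected by the coins. For any $K$, with probability at least $1-2\delta$, we have $\Gap(\mu^k,\nu^k)\le\Gamma_k$ for all $k$, and
\[
\sum_{k=1}^K\Gap(\tilde\mu^k,\tilde\nu^k)=\tO\big(\sqrt{d^3H^6K}\big).
\]
The same bound holds for each player's regret against the best policy in hindsight, and for the sum of the two regrets.
\end{corollary}

The rate $k^{-1/2}$ is optimal already for two-armed bandits \citep{mannor2004}. The initial period of order $1/\tau^2$ is also unavoidable, even when the baseline has a constant gap.

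\begin{proposition}\label{prop:tau}
There are two deterministic $2\times2$ matrix games, with a common baseline of gap $1/8$, that have the following property. Suppose that in each game, with probability at least $7/8$, an algorithm plays $K$ $\tau$-safe pairs of independent strategies and then outputs a pair with gap below $1/8$. Then $K\ge1/(80\tau^2)$.
\end{proposition}

\section{MG with Markov Iterates}\label{sec:markov}

We now show that the coin cannot be removed. The algorithms in this section may be centralized, randomized and computationally unbounded. They may also correlate the two actions at each step and state, in which case the iterate is judged by its two Markov marginals.

\medskip\noindent\textbf{The Toll Road.} Fix $N\ge1$, $\epsilon\in(0,1/2]$ and a sign $\omega\in\{+1,-1\}$. The game $G_\omega$ has horizon $2N+1$ and two states, \emph{on} and \emph{off}. It starts on, and off is absorbing. We describe centered rewards in $[-1/2,1/2]$. Adding $1/2$ to all of them changes no gap.
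\begin{itemize}
\item In the state on, at steps $1,\dots,N$, each player waits (action $0$) or pays (action $1$). The reward is $(b-a)/2$, so a toll goes to the opponent. The state stays on if at least one player pays, and otherwise turns off.
\item In the state on, the last $N+1$ steps give a \emph{prize}, whatever the actions. The state stays on, and the rewards are $\omega/2$ for $N$ steps and then $\omega\epsilon$.
\item In the state off, all rewards are zero.
\end{itemize}
The baseline is that nobody ever pays. The player favored by $\omega$ gains exactly $\epsilon$ by paying all the tolls.

With a coin, Player 1 can learn $\omega$ cheaply by occasionally paying every toll. A Markov policy cannot do this. In the middle of the road it does not know who paid the earlier tolls, so any willingness to pay there can be collected by an opponent who pushes it onto the road.

\subsection{Theoretical Results}

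\begin{theorem}\label{thm:markov}
The baseline has gap $\epsilon$ in both $G_{+1}$ and $G_{-1}$. Suppose that in each game, with probability at least $7/8$, an algorithm plays $K$ $\tau$-safe Markov iterates and then outputs a pair of general policies with gap below $\epsilon/2$. Then
\[
K\ \ge\ \frac34\Big(\frac{N}{4(\epsilon+\tau)}\Big)^{N},\qquad\text{where }N=\frac{H-1}2 .
\]
\end{theorem}

For $\epsilon=\tau$ the bound is $\frac34(N/8\tau)^N$, while Theorem~\ref{thm:main} with $d=8$ gives $\tO(H^6/\tau^2)$. The bound is still $2^{\Omega(H)}$ when $\tau=N/8-\epsilon$, that is, when the learner may give up a constant fraction of the whole reward range.

The next theorem has no baseline. It concerns the usual last-iterate guarantee on a known finite class of games, whose complexity is measured by the logarithm of its size.

\begin{theorem}\label{thm:cold}
For every $\alpha\in(0,1/2]$ there is a horizon $H=\cO(\alpha^{-2})$ such that, for every $C'\ge1$, some finite class $\mathcal M$ of zero-sum MGs with horizon $H$ has both of the following properties.
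\begin{enumerate}
\item[(i)] An algorithm with one private coin ensures, in every game of $\mathcal M$ and with probability at least $1-\delta$, a gap of $\cO(\sqrt{H\log(2/\delta)/k})$ for all $k$. The hidden constant is absolute.
\item[(ii)] No algorithm with Markov iterates ensures, in every game of $\mathcal M$ and with probability at least $7/8$, a gap of at most $C'(\log|\mathcal M|)^{C'}k^{-\alpha}$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{remark}[Structured transitions]
In the two classes of \citet{qiu2021}, each component of the state is moved by one player only. Averaging occupancy measures then turns a mixture into a Markov policy with the same payoff against every Markov opponent allowed in that model. For the player who does not control the state, one averages the action probabilities. So the coin adds no expressive power there. On the toll road either player can move the same state forward, and this equivalence fails.
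\end{remark}

\section{Theoretical Analysis}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:regret}}

Let $\cE_k$ be the event that every regression performed in episode $k$ is accurate at all points:
\begin{equation}\label{eq:event}
|\Fit_h(f)-\cP_hf|\le\beta_h,\qquad |\widehat Q_h-r_h-\cP_h\widehat V_{h+1}|\le\beta_h .
\end{equation}
For a pair of policies, define its \emph{information} as $I(\mu,\nu)=\EE^{\mu,\nu}\big[\sum_h\beta_h(x_h)^2\big]$. The expectation is taken in the true game.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:conc}, all the events $\cE_k$ hold with probability at least $1-\delta/2$, however the players act. We work on this event.

\smallskip\noindent\emph{Safety.} Apply Lemma~\ref{lem:sound}(a) to the first two runs of episode $k$. It shows that their shielded policies have gap at most $2c$, and that $|V^*-\widehat V_1(s_1)|\le c$. Hence every shielded policy with certificate $e$ has exploitability at most $e+c$. By Lemma~\ref{lem:pair}, each price is at least $c$ and at least the certificate of its policy. Therefore
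\[
\Ex(\mu^+)\le2\rho_1,\qquad \Ex(\nu^+)\le2\rho_2,\qquad \varepsilon_k\le c\le\min\{\rho_1,\rho_2\}.
\]
Convexity now gives
\begin{equation}\label{eq:mix}
\Ex(\mu^k)\le\Ex(\bar\mu)+2\varepsilon_k,\qquad \Ex(\nu^k)\le\Ex(\bar\nu)+2\varepsilon_k .
\end{equation}
If $\varepsilon_k=\tau/6$, the anchors are the baselines, and \eqref{eq:mix} gives both safety claims. Otherwise the anchors were chosen in an episode with $c=\varepsilon_k$, so their gap is at most $2\varepsilon_k$. In that case
\begin{equation}\label{eq:six}
\Gap(\mu^k,\nu^k)\le6\varepsilon_k<\tau,
\end{equation}
which also gives both claims.

\smallskip\noindent\emph{Convergence.} Suppose both players run the algorithm. Let $X_t=\sum_h\beta^t_h(x^t_h)^2\in[0,H^3]$, and let $\EE_t$ condition on everything before episode $t$. The coins are independent, so the pair $(\mu^+,\nu^+)$ is played with probability $\varepsilon_t^2/(\rho_1\rho_2)$. By Lemma~\ref{lem:pair},
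\[
\EE_tX_t\ \ge\ \frac{\varepsilon_t^2}{\rho_1\rho_2}\,I(\mu^+,\nu^+)\ \ge\ \frac{\varepsilon_t^2}{L_t},\qquad L_t=576\,m^2\kappa^2H^3,
\]
where $m$ and $\kappa$ are those of episode $t$. The sequence $\varepsilon_t$ is nonincreasing and $L_t$ is nondecreasing. So by Lemma~\ref{lem:ville}, except with probability $\delta/2$, for all $k$ we have
\[
k\varepsilon_k^2\ \le\ L_k\Big(2\sum_{t\le k}X_t+2H^3\log(2/\delta)\Big).
\]
Let $m$ and $\iota$ now refer to episode $k$. We have $\widetilde\Lambda_h\succeq\Lambda_h/2$ (see Lemma~\ref{lem:conc}), so \eqref{eq:beta} and Lemma~\ref{lem:ay}(b) give
\[
\sum_{t\le k}X_t\le\sum_{t\le k}\frac{H^3}{t^2}+2C_0^2H^2d^2m^2\iota\cdot2Hd\log(1+k)=\cO(d^3H^3m^2\iota^2).
\]
Since $\kappa\le4m=\cO(\iota)$, we get $k\varepsilon_k^2=\cO(d^3H^6\iota^8)$. That is, $6\varepsilon_k\le\Gamma_k$ for a suitable $C$. If $\Gamma_k<\tau$, then $\varepsilon_k<\tau/6$, and \eqref{eq:six} gives $\Gap(\mu^k,\nu^k)\le\Gamma_k$.

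\smallskip\noindent\emph{Running time.} By Lemma~\ref{lem:pair}, an episode has at most $m+2$ runs, each with $m$ passes. Their functions are needed only at the $\cO(Hk)$ states observed so far. Each pass solves one matrix game per such state and $H$ regressions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
When $\Gamma_k\ge H$, the bound on the iterate is trivial. The argument for \eqref{eq:mix} bounds the average exploitability of the two components of each mixture. So on the same event, $\EE_k\Gap(\tilde\mu^k,\tilde\nu^k)\le\Gamma_k$ for all $k$. The Azuma--Hoeffding inequality adds at most $H\sqrt{2K\log(1/\delta)}$ to the sum of these bounds. Finally, in each episode the gain of either player from a deviation, and the sum of the two gains, are at most the gap.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:markov} and~\ref{thm:cold} and Proposition~\ref{prop:tau}}

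\begin{proof}[Proof of Theorem~\ref{thm:markov}]
In $G_{+1}$, always paying guarantees Player 1 at least $\epsilon$. Never paying limits the loss of Player 2 to $\epsilon$. So the value is $\epsilon$. The baseline policies have exploitabilities $\epsilon$ and $0$. The game $G_{-1}$ is symmetric and has value $-\epsilon$.

\smallskip\noindent\emph{Safe Markov iterates rarely see the prize.} Let $p_h$ and $q_h$ be the probabilities that Players 1 and 2 pay at step $h$ in the state on. In $G_{+1}$, always paying earns $\epsilon+\frac12\sum_hq_h$ against the policy of Player 2. So the gap in $G_{+1}$ is at least $\frac12\sum_hq_h$. Likewise, the gap in $G_{-1}$ is at least $\frac12\sum_hp_h$. An iterate that is $\tau$-safe in both games therefore has $\sum_h(p_h+q_h)\le4(\epsilon+\tau)$. By the AM--GM inequality, it reaches the prize with probability at most
\[
\prod_{h=1}^N(p_h+q_h)\le\Big(\frac{4(\epsilon+\tau)}N\Big)^N .
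\]
This also holds when the two actions at each state are correlated.

\smallskip\noindent\emph{No pair is good in both games.} Let $\mu$ be any policy, and let $u$ be the probability that it pays all $N$ tolls against $\nu^0$. Against $\nu^0$ it earns at most $u\epsilon$ in $G_{+1}$ and at most $-u(N+\epsilon)$ in $G_{-1}$. Its exploitabilities in the two games are thus at least $(1-u)\epsilon$ and $u(N+\epsilon)-\epsilon$. The first is at least $\epsilon/2$ if $u\le1/2$, and the second is at least $\epsilon/2$ otherwise.

Lemma~\ref{lem:two} completes the proof, with an episode called revealing when it reaches the prize.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
Let $N=\lceil\alpha^{-2}\rceil$ and $H=2N+2$. Take $\epsilon\le1/2$ small and $n=\lceil\epsilon^{-2}\rceil$. The class has one game for each $(z,\omega)\in[n]\times\{\pm1\}$.

In the first step, which has centered reward zero, each player names an address in $[n]$. With probability $\epsilon^2$, the game moves to an absorbing zero-reward state labeled $z$, which we call the \emph{hint}. Otherwise one of the two named addresses is chosen uniformly, and play continues on a toll road with that address. Road $z$ has the prize of $G_\omega$, and the other roads have prize zero. On a road, one action means paying and all others mean waiting.

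Either player can force road $z$ with probability at least $\zeta=(1-\epsilon^2)/2\ge3/8$. By naming another address, the opponent can hold this probability to $\zeta$. As in the previous proof, the value is therefore $\omega\zeta\epsilon$.

\smallskip\noindent(i) Both players name address $1$ and never pay until the hint appears. After that, Player 1 uses its coin with bias $\epsilon/H$ to name $z$ and pay every toll on road $z$. Once $\omega$ has been seen, both players use exact equilibrium policies.

A player who never pays loses at most $\epsilon$, and the coin costs at most a further $\epsilon$. So the gap is at most $3\epsilon$ until $\omega$ is seen, and zero afterwards. The two waiting times are geometric, with success probabilities $\epsilon^2$ and at least $3\epsilon/(8H)$. With probability at least $1-\delta$, their sum is $\cO(H\epsilon^{-2}\log(2/\delta))$. This proves (i).

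\smallskip\noindent(ii) Suppose such an algorithm exists. Set
\[
D=C'(\log2n)^{C'},\qquad k_0=\lfloor1/(8\epsilon^2)\rfloor,\qquad K=\lceil(8D/\epsilon)^{1/\alpha}\rceil .
\]
Let $R$ be the first episode that reaches the prize on road $z$. Until the hint or the prize appears, the run agrees with a run in the game without prizes, whose law before the hint does not depend on $z$. That run enters at most $k_0$ roads in $k_0$ episodes. By averaging, there is a $z$ with
\[
\Pr(R\le k_0)\le k_0\epsilon^2+k_0/n\le1/4 .
\]
Fix this $z$ and consider the two signs.

After episode $k_0$, the permitted gap is at most $g=D(8\epsilon^2)^\alpha$. Let $p_h,q_h$ be the paying probabilities of an iterate on road $z$. Naming $z$ and paying only on road $z$ shows that its gaps in the two games are at least $\frac\zeta2\sum_hq_h$ and $\frac\zeta2\sum_hp_h$. So an iterate permitted in both games reaches the prize with probability at most $(12g)^N$.

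Next, test any $\mu$ against a Player 2 who names an address other than $z$ and never pays. If $\mu$ reaches the prize with probability $u$, its exploitabilities in the two games are at least $(\zeta-u)\epsilon$ and $u(N+\epsilon)-\zeta\epsilon$. So no pair has gap below $\zeta\epsilon/2$ in both games. On the other hand, iterate $K+1$ is required to have gap at most $\epsilon/8<\zeta\epsilon/2$.

Apply Lemma~\ref{lem:two} with iterate $K+1$ as the output. It gives $\frac34\le\frac14+K(12g)^N$. But $K(12g)^N$ equals $\epsilon^{2\alpha N-1/\alpha}$ up to a factor polylogarithmic in $1/\epsilon$, and $2\alpha N>1/\alpha$. This is a contradiction for small enough $\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tau}]
Let the rewards be $(1+M_\omega)/2$, where
\[
M_\omega=\begin{pmatrix}0&0\\ 1/4&\omega\end{pmatrix},\qquad\omega=\pm1 .
\]
The baseline is the first row and the first column. Let $p$ and $q$ be the probabilities of the second row and the second column. The gaps $g_\omega$ in the matrices $M_\omega$ are twice the actual gaps, and
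\[
g_{+1}=\tfrac14+\tfrac14(3q-p),\qquad g_{-1}\ge\tfrac14+p-\tfrac54q .
\]
Thus $4(g_{+1}-\frac14)+(g_{-1}-\frac14)\ge\frac74q\ge0$, so no pair beats the baseline in both games. If a pair is $\tau$-safe in both games, the same inequality gives $q\le6\tau$, and then $p\le10\tau$. Such a pair samples the entry $\omega$ with probability at most $60\tau^2$. Now apply Lemma~\ref{lem:two}.
\end{proof}

\section{Conclusion and Discussion}

Markov policies suffice to play a zero-sum Markov game optimally, and they suffice to learn it from polynomially many samples. They do not suffice to learn it both safely and efficiently. One private coin per episode removes the exponential obstruction and gives the optimal last-iterate rate in polynomial time, with linear function approximation.

The results have three limitations. Convergence requires that both players follow the algorithm and observe each other's actions. We do not claim that the powers of $d$ and $H$ are optimal. Finally, our lower bounds for Markov iterates use either a baseline or a large class of games. They leave open whether a polynomial-time algorithm with Markov iterates, started from scratch, can achieve gap $\mathrm{poly}(d,H)\cdot\tO(k^{-1/2})$ in every episode.

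\appendix

\section{Proofs for Section~\ref{sec:coin}}

The first two lemmas concern one run of \textsc{Shield}$(\nu,\sigma)$, where $\nu$ has risk at most $\sigma$. The statements for Player 1 follow by symmetry. Define
\[
Q^0_h=Z_h+Y^0_h,\qquad v^0_h=\sigma+Y^0_h,\qquad v^j_h(s)=\max_aQ^j_h(s,a,\nu^{(j)})\quad(j\ge1).
\]
For every $j\ge0$ we have $U^j_h=\min\{H,v^j_h\}$, and $Q^j_h(s,a,\nu^{(j)})\le v^j_h(s)$ for all $a$. Also $v_h^0\le H\sigma$. Since $Q^j_h\ge Z_h$ and $\val\,Z_h(s,\cdot,\cdot)=0$, we have $v^j_h\ge0$. For $j\ge1$, the saddle point property says that
\begin{equation}\label{eq:saddle}
v^j_h(s)\le(1-\eta)\,Q^j_h(s,\mu^{(j)},\nu^{(j-1)})+\eta\,Q^j_h(s,\mu^{(j)},b)\qquad\text{for all }b.
\end{equation}
Average \eqref{eq:saddle} over $b\sim\nu^{(j-1)}_h(s)$, and use $Q^{j-1}_h(s,\mu^{(j)},\nu^{(j-1)})\le v^{j-1}_h(s)$. This gives
\begin{equation}\label{eq:inc}
v^j_h(s)-v^{j-1}_h(s)\le(Q^j_h-Q^{j-1}_h)(s,\mu^{(j)},\nu^{(j-1)}).
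\end{equation}
We will also use the inequality $U^j_h-U^{j-1}_h\le(v^j_h-v^{j-1}_h)^+$.

\begin{lemma}\label{lem:det}
Whatever the regressions return, the following hold for $j\in[m]$.
\begin{enumerate}
\item[(a)] $U^j_h\le U^{j-1}_h+(H-h+1)\kappa T_j$. In particular, $\Delta_j\le H\kappa T_j$.
\item[(b)] The response $\mu^{(j)}$ has risk at most $(H\sigma+2H\kappa T_j)/\eta$.
\item[(c)] For every Markov $\mu$ and every $0\le l\le m$, we have $I(\mu,\nu^{(m)})\ge\frac12I(\mu,\nu^{(l)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\beta_h>T_0$, the formula for $Q^j_h$ in Algorithm~\ref{alg:shield} is also valid for $j=0$. From pass $j-1$ to pass $j$, the bonus term changes by
\begin{equation}\label{eq:bonus}
-2\beta_h\ \text{ if }\beta_h\le T_{j-1},\qquad
\kappa_j\beta_h\ \text{ if }T_{j-1}<\beta_h\le T_j,\qquad
0\ \text{ if }\beta_h>T_j .
\end{equation}
Each of these is at most $\kappa T_j$. By the definition of $Y^j_h$, it follows that
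\begin{equation}\label{eq:Q}
Q^j_h\le Q^{j-1}_h+(H-h+1)\kappa T_j .
\end{equation}
By \eqref{eq:inc}, the same inequality holds for $v^j_h$, and hence for $U^j_h$. This proves (a).

For (b), let $M=H\sigma+2H\kappa T_j$, and note that $T_1+\dots+T_j\le2T_j$. Summing the bounds just proved over the passes gives
\[
Q^j_h(s,\mu^{(j)},\nu^{(j-1)})\le v^{j-1}_h(s)+H\kappa T_j\le M,\qquad Q^j_h\le Z_h+M .
\]
Substituting both into \eqref{eq:saddle} gives $0\le M+\eta Z_h(s,\mu^{(j)},b)$ for all $b$, which is (b).

For (c), we have $\nu^{(m)}_h(b\mid s)\ge(1-\eta)^m\nu^{(l)}_h(b\mid s)$. So the law of the trajectory under $(\mu,\nu^{(m)})$ is at least $(1-\eta)^{mH}\ge\frac12$ times its law under $(\mu,\nu^{(l)})$.
\end{proof}

\begin{lemma}\label{lem:sound}
On the event $\cE_k$, the following hold.
\begin{enumerate}
\item[(a)] $\sup_\mu V^{\mu,\nu^{(m)}}\le\widehat V_1(s_1)+e$. Symmetrically, a shielded policy of Player 1 with certificate $e$ guarantees at least $\widehat V_1(s_1)-e$.
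\item[(b)] $\Delta_j\le(2\kappa/T_j)\,I(\mu^{(j)},\nu^{(j-1)})$ for all $j\in[m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show by induction on $j$ that
\begin{equation}\label{eq:Y}
|Y^j_h-\cP_hU^j_{h+1}|\le\beta_h .
\end{equation}
For $j=0$ the left side is zero. For $j\ge1$, the first term in the minimum defining $Y^j_h$ is within $\beta_h$ of $\cP_hU^j_{h+1}$ by \eqref{eq:event}. By induction and Lemma~\ref{lem:det}(a), the second term is at least
\[
\cP_hU^{j-1}_{h+1}-\beta_h+(H-h)\kappa T_j\ \ge\ \cP_hU^j_{h+1}-\beta_h .
\]
This proves \eqref{eq:Y}.

For (a), let $V^\dagger_h$ be the optimal value function of the MDP that Player 1 faces against the Markov policy $\nu^{(m)}$. We show by backward induction that $V^\dagger_h\le\widehat V_h+U^m_h$. This is clear at $h=H+1$. Recall that $\beta_h\le T_m$ and $\kappa_m=2$. By \eqref{eq:event} and \eqref{eq:Y},
\[
r_h+\cP_hV^\dagger_{h+1}\le r_h+\cP_h\widehat V_{h+1}+\cP_hU^m_{h+1}\le\widehat Q_h+Y^m_h+2\beta_h=\widehat V_h+Q^m_h .
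\]
Hence $V^\dagger_h-\widehat V_h\le v^m_h$. Also $V^\dagger_h-\widehat V_h\le H$, which completes the induction.

For (b), inequality \eqref{eq:Y} gives $Y^j_h-Y^{j-1}_h\le2\beta_h+\cP_h(U^j_{h+1}-U^{j-1}_{h+1})$. Add \eqref{eq:bonus}. Where $\beta_h\le T_{j-1}$, the decrease in the bonus cancels the regression error. Therefore
\[
Q^j_h-Q^{j-1}_h\le\kappa\beta_h\one\{\beta_h>T_{j-1}\}+\cP_h(U^j_{h+1}-U^{j-1}_{h+1}).
\]
The first term on the right is at most $2\kappa\beta_h^2/T_j$. By \eqref{eq:inc}, the functions $W_h=(U^j_h-U^{j-1}_h)^+$ satisfy
\[
W_h(s)\le\big(2\kappa\beta_h^2/T_j+\cP_hW_{h+1}\big)(s,\mu^{(j)},\nu^{(j-1)}).
\]
Unrolling this recursion from $s_1$ proves (b).
\end{proof}

\begin{lemma}\label{lem:pair}
In each episode of Algorithm~\ref{alg:main}, every call to \textsc{Shield} meets its risk requirement, and there are at most $m+2$ calls. Each price is at least the certificate of its policy, and at least $c>0$. On the event $\cE_k$,
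\[
\rho_1\rho_2\le576\,m^2\kappa^2H^3\,I(\mu^+,\nu^+).
\]
\end{lemma}

\begin{proof}
Since $Q^m_h\ge Z_h+2T_1$, every certificate is positive. So $e_i>6H\sigma_i$ holds for $i=0$. By the exit rule, it holds at the start of every iteration $i$ of the inner loop. Suppose inductively that the input of run $i$ has risk at most $\sigma_i$.

The certificate of run $i$ is $e_i=U^0_1+\sum_j\Delta_j$, where $U^0_1\le H\sigma_i$. By Lemma~\ref{lem:det}(a) and a geometric sum, the indices with $\kappa T_j<\sigma_i$ contribute at most $2H\sigma_i$. The remaining indices contribute at least $e_i-3H\sigma_i>e_i/2$. So $j_i$ exists. Writing $T=T_{j_i}$, we have
\begin{equation}\label{eq:big}
\frac{e_i}{2m}\le\Delta_{j_i}\le H\kappa T .
\end{equation}
Since $\sigma_i\le\kappa T$, Lemma~\ref{lem:det}(b) bounds the risk of the chosen response by $3H\kappa T/\eta=\sigma_{i+1}$. This continues the induction.

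We have $\sigma_{i+1}>\kappa T$, so the indices $j_i$ strictly increase. The loop therefore has at most $m$ iterations, and there are at most $m+2$ calls.

By \eqref{eq:big}, $e_i\le2mH\kappa T\le6H\sigma_{i+1}$. Hence $e_{i+1}>e_i$ whenever the loop continues. At the exit we have $c=e_0\le e_i\le6H\sigma_{i+1}$ and $e_{i+1}\le6H\sigma_{i+1}$. This proves the claims about the prices.

For the last claim, let $i$ be the final iteration, and assume by symmetry that run $i$ belongs to Player 2. Let $\mu^{(j_i)}$ and $\nu^{(j_i-1)}$ be the policies of that run. Apply Lemma~\ref{lem:det}(c) to runs $i$ and $i+1$, and then use Lemma~\ref{lem:sound}(b) and \eqref{eq:big}:
\[
I(\mu^+,\nu^+)\ \ge\ \tfrac14\,I(\mu^{(j_i)},\nu^{(j_i-1)})\ \ge\ \frac{T\Delta_{j_i}}{8\kappa}\ \ge\ \frac{Te_i}{16m\kappa}.
\]
Since $\rho_1\rho_2=6H\sigma_{i+1}e_i=36m\kappa H^3\,Te_i$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:conc}
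If $C_0$ is large enough, then for any behavior of the players, all the events $\cE_k$ hold with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Fix $k$ and $h$. We first count the functions that can be regressed at step $h$. Each of them is $\widehat V_{h+1}$ or some $U^j_{h+1}$, and is determined by the following data:
\begin{itemize}
\item the matrix $\widetilde\Lambda_{h+1}$, each entry of which takes at most $2dk+1$ values;
\item at most $1+m(m+2)$ rounded weight vectors of step $h+1$, whose coordinates lie in $[-2kH,2kH]$ and so take at most $4dHk^2+1$ values;
\item the owner of the first run in its chain, the increasing sequence of indices $j_0,j_1,\dots$ leading to its run, and the pass number.
\end{itemize}
So these functions lie in a deterministic class $\cF$ of functions $\cS\to[0,H]$ with $\log|\cF|=\cO(d^2m^2\iota)$.

Fix $f\in\cF$. The regression target, with or without the reward, lies in $[0,H+1]$. Its conditional mean is $\phi^\top w^*$ for some $w^*$ with $\|w^*\|\le2H\sqrt d$. Let $\xi_t$ be the centered target in episode $t$, which is conditionally $H$-sub-Gaussian. Apply Lemma~\ref{lem:ay}(a) with failure probability $\delta/(8Hk^2|\cF|)$, and take a union bound over $f$, $h$, $k$ and the two kinds of target. With probability at least $1-\delta/2$, in all cases
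\[
\Big\|\sum_{t<k}\phi_h^t\xi_t\Big\|_{\Lambda_h^{-1}}=\cO(Hdm\sqrt\iota).
\]
The unrounded weight vector differs from $w^*$ by $\Lambda_h^{-1}(\sum_{t<k}\phi_h^t\xi_t-w^*)$. Its prediction error at $x$ is therefore $\cO(Hdm\sqrt\iota)\,\|\phi(x)\|_{\Lambda_h^{-1}}$. Rounding adds at most $\|\phi(x)\|/(2k)$, which is at most $\|\phi(x)\|_{\Lambda_h^{-1}}$ because $\Lambda_h\preceq kI$.

The matrix $\widetilde\Lambda_h-\Lambda_h$ has operator norm at most $1/2$, so $\frac12\Lambda_h\preceq\widetilde\Lambda_h\preceq\frac32\Lambda_h$. Finally, $\cP_hf\in[0,H]$ and $r_h+\cP_h\widehat V_{h+1}\in[0,H-h+1]$. So clipping does not increase the error, and it leaves an error of at most $H$. This gives \eqref{eq:event}.
\end{proof}

\subsection{Other Supporting Lemmas}

\begin{lemma}[{\citealp[Theorem 1 and Lemmas 10 and 11]{ay2011}}]\label{lem:ay}
Let $\phi_t\in\mathbb R^d$ be predictable with $\|\phi_t\|\le1$, and let $\Lambda_k=I+\sum_{t<k}\phi_t\phi_t^\top$.
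\begin{enumerate}
\item[(a)] Let $\xi_t$ be adapted, conditionally centered and conditionally $R$-sub-Gaussian. With probability at least $1-\delta'$, for all $k$,
\[
\Big\|\sum_{t<k}\phi_t\xi_t\Big\|^2_{\Lambda_k^{-1}}\le R^2\big(d\log k+2\log(1/\delta')\big).
\]
\item[(b)] For all $k$, we have $\sum_{t\le k}\|\phi_t\|^2_{\Lambda_t^{-1}}\le2d\log(1+k)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ville}
Let $X_t\in[0,R]$ be adapted, and let $\EE_t$ condition on the past. With probability at least $1-\delta'$, for all $k$,
\[
\sum_{t\le k}\EE_tX_t\le2\sum_{t\le k}X_t+2R\log(1/\delta').
\]
\end{lemma}

\begin{proof}
Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{t\le k}(\frac12\EE_tX_t-X_t)/R\big)$ is a nonnegative supermartingale that starts at $1$. The claim follows from Ville's maximal inequality.
\end{proof}

\section{Proofs for Section~\ref{sec:markov}}

\begin{lemma}\label{lem:two}
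Consider two games and an event on the trajectory of an episode, which we call revealing. Suppose that under any iterate the two games can be coupled so that the event occurs in both or in neither, and so that the observations agree when it does not occur. Suppose also that no pair of policies has gap below $\gamma$ in both games.

For each game and each episode, fix a set of permitted iterates. Suppose that in each game, with probability at least $7/8$, an algorithm plays $K$ permitted iterates and then outputs a pair with gap below $\gamma$. Then with probability at least $3/4$, the first revealing episode $R$ satisfies $R\le K$, and its iterate is permitted in both games. In particular, if every iterate permitted in both games is revealing with probability at most $q$, then $K\ge3/(4q)$.
\end{lemma}

\begin{proof}
Run the algorithm in both games with the same internal randomness, coupling the episodes up to and including $R$. The iterates in these episodes agree. With probability at least $3/4$, both runs succeed. Their outputs must then differ, so $R\le K$, and the common iterate of episode $R$ is permitted in both games. The last claim follows from a union bound over the $K$ episodes, since each iterate is fixed before its episode is played.
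\end{proof}

\end{document}
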